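# Reusing Users under Local Differential Privacy: Trade-offs between Composition, Interaction, and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms with local differential privacy (LDP) often query the same users many times and certify privacy with a composition theorem. Returning to users is known to give only a constant-factor advantage when the certificate is basic composition. For advanced composition or the moments accountant, the known reduction loses a factor that grows like the square root of the number of rounds. We remove this loss. Any fully interactive LDP protocol on i.i.d. data with total Rényi cost $E$ can be simulated by $\tilde O((E+1)/\epsilon^2)$ users, each of whom sends one $\epsilon$-LDP bit and is never contacted again. The bound does not depend on the number of rounds, the dimension, or the data domain, and it is optimal up to logarithmic factors. Consequently, no worst-case composition theorem makes the reuse of users worth more than a polylogarithmic factor in sample size.

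## 1. Introduction

Local differential privacy (LDP) [1] lets a server learn from users who do not trust it. Most lower bounds for LDP concern *sequential* protocols, which contact each user once [2]. Federated learning (FL) is typically *fully interactive*, because the same users send noisy gradients in many rounds. Joseph, Mao, Neel, and Roth [3] related the two models. They showed that a pure $\epsilon$-LDP protocol whose messages have privacy parameters $\epsilon_t$ can be made sequential with $O(n+\sum_t\epsilon_t/\epsilon)$ users, where $n$ is the original number of users and $\epsilon\le1$. This settles the case of basic composition (BC). It does not settle advanced composition (AC) [4, 5] or the moments accountant (MA) [6–8]. These methods allow $\epsilon_t$ of order $1/\sqrt{T_0}$ over $T_0$ rounds, so the sum grows like $\sqrt{T_0}$. Some restriction is necessary, since Joseph, Mao, and Roth [9] separated the two models exponentially. They also observed that the equivalence between LDP and statistical queries (SQ) [1] fails under full interaction, and asked what can be learned there. Fully interactive lower bounds are known for particular estimation problems [10]. For two parties, Braverman and Mao [11] simulated $T$ uses of a binary channel of bias $\epsilon$ with $O(\epsilon^2T)$ bits. To our knowledge, it has remained open whether AC or the MA allows a polynomial saving in users over sequential protocols.

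We show that they do not. Our starting point is the analysis of private FL by Kim, Günlü, and Schaefer [12]. They charge each round a Rényi cost that is quadratic in its signal, add the costs, and bound communication in terms of the noise level that this accounting permits. We use the same additive cost as the clock of a simulation, and we prove that each unit of cost can be reproduced by polylogarithmically many fresh bits, however many rounds it is spread over. For pure protocols, this replaces $\sum_t\epsilon_t/\epsilon$ by $(1+\sum_t\epsilon_t^2)/\epsilon^2$, up to logarithms. The result also covers approximate LDP and subsampled Gaussian noise. It answers the question of [9] for all protocols certified by worst-case composition: they learn only what SQ algorithms learn.

## 2. System Model

### 2.1. Interactive protocols

There are $n$ users whose inputs $x_1,\dots,x_n$ are drawn independently from an unknown distribution $P$ on $\mathcal X$. We write $Pf=\int f\,dP$. All spaces are standard Borel, and all maps are assumed measurable.

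At step $t=1,\dots,T$, the transcript $\pi_{t-1}=(y_1,\dots,y_{t-1})$ determines a user $i_t$ and a randomizer $R_t$. That user publishes $y_t\sim R_t(x_{i_t})$. Coin tosses of the server are steps whose randomizer ignores its input. The horizon $T$ is finite but arbitrary. A protocol is *sequential* if it queries each user at most once.

### 2.2. LDP and accounting cost

Two laws $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(S)\le e^\epsilon\mu'(S)+\delta$ and $\mu'(S)\le e^\epsilon\mu(S)+\delta$ for every event $S$. A protocol is *$(\epsilon,\delta)$-LDP* if changing one input always gives $(\epsilon,\delta)$-close transcript laws.

The *cost* of step $t$ is
$$
h_t=\sup_{x,x'}H^2\big(R_t(x),R_t(x')\big),\qquad H^2(\mu,\mu')=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le2 .
$$
A protocol has *total cost at most $E$* if $\sum_th_t\le E$ on every transcript. The quantity $H^2$ is at most the Rényi divergence of any order $\alpha\ge1/2$. Hence the total charged to all users by a Rényi accountant of any order is a valid choice of $E$.

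We call an $(\epsilon,\delta)$-LDP protocol *$(\epsilon,\delta)$-accounted* if, for every transcript, every user $i$, and all inputs $x_t,x_t'$, the laws
$$
\bigotimes_{t:\,i_t=i}R_t(x_t)\quad\text{and}\quad\bigotimes_{t:\,i_t=i}R_t(x_t')\tag{1}
$$
are $(\epsilon,\delta)$-close. A composition theorem that sees only the worst-case guarantee of each randomizer applies equally to the pair (1). Thus, protocols certified by BC, by AC, or by the MA with any valid conversion to $(\epsilon,\delta)$, including that of [8], are accounted.

## 3. Trade-offs between Accounting Cost, Users, and Transmitted Bits

### 3.1. Theoretical Analysis

A sequential protocol *simulates $\Pi$ with error $\gamma$* if, for every $P$, its output is within total variation distance $\gamma$ of the transcript of $\Pi$. It then solves every statistical task that $\Pi$ solves, with failure probability larger by at most $\gamma$. The complete proof of the next theorem is in Appendix A.

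**Theorem 1.** *For every $\epsilon_0>0$ there is a constant $C$ with the following property. Let $\Pi$ be an $(\epsilon_0,\delta)$-LDP protocol with $n$ users and total cost at most $E$. For all $\epsilon\in(0,1]$ and $\gamma\in(0,1/2)$, there is a sequential $(\epsilon,0)$-LDP protocol that simulates $\Pi$ with error $\gamma+120e^{\epsilon_0}n\delta$ and uses*
$$
N\le C\,\frac{E+1}{\epsilon^2}\,\log^{18}\frac{n(E+2)}{\gamma}\tag{2}
$$
*users, each of whom sends one bit.*

*Conversely, for every $E\ge100$ there is a $(1,0)$-LDP protocol of total cost at most $E$ such that every sequential $(\epsilon,0)$-LDP simulation with error $1/10$ and $\epsilon\le 1$ needs $\Omega(E/\epsilon^2)$ users.*

*Proof Sketch.* After a truncation, the transcript has density $\prod_im_i$ with respect to a law that the server can sample alone. Here $m_i$ is the mean under $P$ of a bounded likelihood ratio of user $i$. We divide the run into $\tilde O(E+1)$ windows according to accumulated cost and produce each window by rejection sampling.

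The acceptance probability depends on all $n$ unknown numbers $m_i$, and estimating them afresh in every window is too expensive. We instead keep rough Gaussian estimates $M_i$ whose law is *weighted by* $\prod_iM_i$. The weight cancels the denominators in the acceptance probability, so the server may treat the estimates as exact. A binary tree refreshes the estimates, and averaging old and new observations preserves the weighting. A noisy counter ends a window early when rare large jumps would make rejection sampling slow. ∎

Several ingredients are borrowed. Rejection sampling is central to [3, 11]. Weighting by an unbiased likelihood estimate is the pseudo-marginal principle [13]. The trees come from continual counting [14, 15], with averaging as in [16]. We also use the Poisson estimator [17], and the truncation is in the spirit of approximate-to-pure reductions [18].

**Corollary 1.** *Let $\epsilon\le1$ and $\gamma\in(0,1/2)$. Every $(\epsilon,\delta)$-accounted protocol with $n$ users can be simulated with error $\gamma+330n\delta$ by a sequential $(\epsilon,0)$-LDP protocol with $O\big((n+\epsilon^{-2})\log^{18}(n/\gamma)\big)$ one-bit users.*

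*Proof.* We may assume $n\delta\le1/2$. For all $p,q\ge0$,
$$
2\cosh(\epsilon/2)\sqrt{pq}\ \ge\ p+q-(p-e^\epsilon q)_+-(q-e^\epsilon p)_+ .
$$
Integrating shows that $(\epsilon,\delta)$-close laws satisfy $1-H^2/2\ge(1-\delta)/\cosh(\epsilon/2)$. The left side is multiplicative over product laws. Applying this to (1) and taking suprema gives
$$
\sum_{t:\,i_t=i}h_t\le2\log\cosh(\epsilon/2)-2\log(1-\delta)\le\epsilon^2/4+4\delta .
$$
Theorem 1 now applies with $\epsilon_0=1$ and $E=n\epsilon^2/4+2$. ∎

Suppose $n\ge\epsilon^{-2}$ and $\delta\ll1/n$. Corollary 1 then transfers every sequential sample-complexity lower bound to accounted protocols with any number of rounds, at a polylogarithmic loss.

Theorem 1 also gives the SQ statement. Take $\epsilon=1$ in (2). Each of the $N$ bits can be generated from one statistical query of tolerance $\gamma/N$, at a total additional error of at most $\gamma$. An accounted protocol with polynomially many users therefore yields an SQ algorithm with polynomially many queries and inverse-polynomial tolerance, even if it runs for exponentially many rounds.

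### 3.2. Comparisons with Existing Reductions

Table 1 considers $n\ge\epsilon^{-2}$ users who each answer $T_0$ times with $\epsilon_t\asymp\epsilon/\sqrt{T_0\log(1/\delta)}$, as AC permits. The reduction of [3] requires pure privacy of the whole protocol, and we waive that requirement in its favor.

**Table 1.** Sequential users sufficient for simulation.

| Method | Number of users | Dependence on $T_0$ |
|---|---|---|
| Proposed | $n\,\mathrm{polylog}(n/\gamma)$ | none |
| Compositional reduction [3] | $O\big(n+n\sqrt{T_0/\log(1/\delta)}\big)$ | square root |
| Simulation through SQ [1] | $\mathrm{poly}(nT_0/\gamma)$ | polynomial |

For $T_0=n$, the bound improves from $\tilde O(n^{3/2})$ to $\tilde O(n)$. The reduction of [3] is exact and has no logarithmic factors, so it remains preferable for small $T_0$. We have not optimized the exponent in (2), and the gain is asymptotic. The accounting hypothesis of Corollary 1 cannot be dropped, by the exponential separation of [9].

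Next, consider the mechanism studied in [12] with one record per user. In each round, a user includes a gradient clipped to unit norm with probability $q$ and adds $\mathcal N(0,\sigma_0^2I_d)$ noise, where $\sigma_0\ge1$. The $\chi^2$-divergence of this message from pure noise is at most $q^2(e^{1/\sigma_0^2}-1)$. Since $H^2\le\chi^2$ and $H$ is a metric, $E=O(nT_0q^2/\sigma_0^2)$. If the run is $(1,\delta)$-LDP with $\delta\ll 1/n$, then
$$
\tilde O\big(1+nT_0q^2/\sigma_0^2\big)
$$
uplink bits in total reproduce the law of all $nT_0d$ transmitted real numbers, and hence the law of the trained model. No convexity or smoothness is needed.

## 4. Conclusion

The total accounting cost of an LDP protocol bounds the number of fresh one-bit users needed to simulate it, and this bound is tight in the worst case up to logarithms. Tighter composition theorems can therefore improve a given FL algorithm, but they cannot give it a polynomial advantage in sample size over the best sequential protocol. Our result assumes i.i.d. users and does not bound computation or downlink traffic. Whether any logarithmic factor in (2) is necessary remains open.

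## Appendix A. Proof of Theorem 1

### A.1. Conventions

Set
$$
B=e^{\epsilon_0+2},\qquad \zeta=n(E+2)/\gamma,\qquad \Lambda=\lceil C_0\log\zeta\rceil .
$$
All constants depend only on $\epsilon_0$. The constant $C_0$ is chosen last, and no other constant depends on it.

A quantity is *negligible* if its magnitude is at most $C(\zeta\Lambda)^Ce^{-\Lambda/C}$ for a constant $C$. This property survives square roots and multiplication by polynomials in $\zeta\Lambda$. Only finitely many such bounds occur, so a large $C_0$ makes each of them smaller than $\gamma$ and than any fixed constant.

We use two tools repeatedly.

**(T1)** Suppose an event $\mathcal E(x)$ has negligible probability, uniformly in $x$. By Fubini's theorem and Markov's inequality, $P\{x:\mathcal E(x)\text{ occurs}\}$ is then negligible outside an event of negligible probability.

**(T2)** [19, Theorem 3.4] Let $(U_t)$ be a martingale in a Euclidean space with $U_0=0$. Suppose its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then
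$$
\Pr\Big[\max_t\|U_t\|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2v+2ay/3}\Big).
$$

### A.2. Bounded likelihood ratios

Fix $x_0\in\mathcal X$, and let $\mathbb Q$ be the transcript law when every user holds $x_0$. The server can sample from $\mathbb Q$ alone.

**Lemma 1.** *There are functions $L_{i,t}(x)\in[1/B,B]$ of $(\pi_t,x)$, with $L_{i,0}=1$ and $L_{i,t}=L_{i,t-1}$ for $i\ne i_t$, that have the following properties.*

1. *The increment $D_t(x)=L_{i_t,t}(x)-L_{i_t,t-1}(x)$ satisfies*
$$
\mathbb E_{\mathbb Q}[D_t(x)\mid\pi_{t-1}]=0,\qquad \mathbb E_{\mathbb Q}[D_t(x)^2\mid\pi_{t-1}]\le v_t:=16B^2h_t .
$$
2. *Let $m_{i,t}=PL_{i,t}$. The law $\mathbb P$ defined by $d\mathbb P/d\mathbb Q=\prod_im_{i,T}$ is within total variation distance $120e^{\epsilon_0}n\delta$ of the transcript law of $\Pi$.*

*Proof.* Fix a user $i$ and an input $x$, and consider the steps with $i_t=i$. Write $R=R_t(x)$ and $R^0=R_t(x_0)$. Let $r_t\in[0,\infty]$ be the likelihood ratio of $R$ to $R^0$, and let $\ell_t$ be the product of this user's ratios up to step $t$. Define
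$$
S_t=\{y:|\log(\ell_{t-1}r_t(y))|\le\epsilon_0+1\},\qquad \beta_t=R(S_t^c)+R^0(S_t^c).
$$
The user is *live* at step $t$ if each of its earlier messages $y_s$ lay in $S_s$ and its values $\beta_s$, including $\beta_t$, sum to at most $1/4$.

We modify the user as follows. A live user answers with density $c_tr_t$ on $S_t$ and density $1$ off $S_t$, relative to $R^0$, where $c_t=R^0(S_t)/R(S_t)$. A user who is not live answers from $R^0$. Let $L_{i,t}(x)$ be the product of these densities. With i.i.d. inputs, the modified transcript has law $\mathbb P$.

At a live step, $|\log c_t|\le4\beta_t/3$. Hence $|\log L_{i,t}|\le\epsilon_0+1+1/3$, as required. The squared Hellinger distance between the modified answer and $R^0$ is at most
$$
2\int_{S_t}(\sqrt{r_t}-1)^2\,dR^0+2\Big(\sqrt{R^0(S_t)}-\sqrt{R(S_t)}\Big)^2\le4h_t .
$$
Moreover, $D_t^2\le4B^2\big(\sqrt{L_{i,t}/L_{i,t-1}}-1\big)^2$. This proves item 1.

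For item 2, fix all inputs. Let $\mu$ be the original transcript law, and let $\mu'$ be the law with $x_i$ replaced by $x_0$. Let $\tau$ be the first step at which user $i$ answers outside $S_t$.

On the event $U=\{\tau\le T,\ \ell_\tau>e^{\epsilon_0+1}\}$ we have $\mu'(U)\le e^{-\epsilon_0-1}\mu(U)$. Privacy then gives $\mu(U)\le\mu(U)/e+\delta$, so $\mu(U)\le2\delta$. Downward exits are symmetric. Thus $\{\tau\le T\}$ has probability at most $4\delta$ under both laws. Since $d\mu/d\mu'\le e^{\epsilon_0+1}$ before $\tau$,
$$
\mathbb E_\mu\sum_{t\le\tau,\ i_t=i}\beta_t\le\mu(\tau\le T)+e^{\epsilon_0+1}\mu'(\tau\le T)\le8e^{\epsilon_0+1}\delta .
$$
By Markov's inequality, the user ceases to be live with probability at most $4\delta+32e^{\epsilon_0+1}\delta$. At a live step, the original and modified answers are within total variation distance $\beta_t$. Coupling the two runs step by step and summing over users gives a distance of at most $44e^{\epsilon_0+1}n\delta\le120e^{\epsilon_0}n\delta$. ∎

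It remains to sample from $\mathbb P$ with negligible error. Write $L_t(x)=(L_{i,t}(x))_i$ and $m_t=PL_t$. Note that $v_t\le32B^2$ and $\sum_tv_t\le V:=16B^2E$. From now on, "cost" refers to $v_t$. Under $\mathbb P$, the conditional law of $y_t$ has density
$$
m_{i_t,t}/m_{i_t,t-1}\le B^2\tag{3}
$$
with respect to $R_t(x_0)$.

### A.3. Sampling primitives

**Lemma 2.** *Let $Z$ be a probability density with respect to a probability law $\nu$, with $\int Z^2d\nu\le K$ for a constant $K\ge1$. Suppose that, given $\omega$, we can draw i.i.d. variables $X\in[-b,b]$, where $b\ge1$. Suppose also that, outside a set of negligible $\nu$-measure, $Z(\omega)\le K$ and $\mathbb E[X\mid\omega]-\log Z(\omega)$ is negligible. Then $Z\,d\nu$ can be sampled with negligible error from $O(\Lambda)$ proposals $\omega\sim\nu$ and $O(\Lambda b^2)$ draws of $X$ per proposal.*

*Proof.* Put $\lambda=\Lambda b^2$ and $K'=e^3K$. For a proposal $\omega$, draw $J\sim\mathrm{Poisson}(\lambda)$ and form
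$$
\hat Z=\prod_{j=1}^J(1+X_j/\lambda)\ge0 .
$$
Accept with probability $\min\{\hat Z/K',1\}$. If $J>3\lambda$, which has probability at most $e^{-\Lambda}$, reject without drawing any $X_j$.

Let $\psi=\mathbb E[X\mid\omega]$. Then $\mathbb E\hat Z=e^\psi$. Using $e^y\le1+y+y^2$ for $y\le1$, we also obtain
$$
\mathbb E\hat Z^\Lambda\le\exp\big(\lambda\,\mathbb E[e^{\Lambda X/\lambda}-1]\big)\le e^{\Lambda(\psi+1)} .
$$
Outside the exceptional set, $e^\psi\le eK$, so $\mathbb E[\hat Z;\hat Z>K']\le K'e^{-\Lambda}$. There, the acceptance probability $a(\omega)$ is such that $K'a-Z$ is negligible.

By the Cauchy–Schwarz inequality, the exceptional set also has negligible mass under $Z\,d\nu$. Hence $\int|K'a-Z|\,d\nu$ is negligible. An accepted proposal has the required law up to negligible error, and $\lceil2K'\Lambda\rceil$ proposals all fail with probability at most $e^{-\Lambda}$. In that case we return the last proposal. ∎

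We use two oracles.

- For $f:\mathcal X\to[-1,1]$, $\mathsf{Coin}(f)$ returns a random sign with mean $Pf/2$.
- For a vector-valued $u$ with $\sup_x\|u(x)\|\le r$, where $r\ge1$, $\mathsf{Gauss}(u)$ returns a sample from $\mathcal N(Pu,I)$. We call $r^2$ the *price* of the call.

**Lemma 3.** *Fresh users who each send one $(\epsilon,0)$-LDP bit can implement $\mathsf{Coin}$ with $O(\Lambda/\epsilon^2)$ users and negligible error. In any finite dimension, they can implement $\mathsf{Gauss}$ with $O(\Lambda^4r^2/\epsilon^2)$ users and error $r^2$ times a negligible quantity.*

*Proof.* Let $\eta=\tanh(\epsilon/2)$. Each of $\lceil2\Lambda/\eta^2\rceil$ users sends a sign with mean $\eta f(x)$, which is $(\epsilon,0)$-LDP. The server divides the average by $\eta$ and clips it to $[-2,2]$. By Hoeffding's inequality, the result has bias at most $\int_1^\infty2e^{-\Lambda y^2}dy\le e^{-\Lambda}$. The server outputs a sign whose mean is half of this result.

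For $\mathsf{Gauss}$, let $k=\lceil\Lambda r^2\rceil$ and $u'=u/\sqrt k$. It suffices to draw $k$ samples from $\mathcal N(Pu',I)$ and divide their sum by $\sqrt k$. We apply Lemma 2 with
$$
\nu=\mathcal N(0,I),\qquad Z(g)=\exp\big(\langle g,Pu'\rangle-\|Pu'\|^2/2\big),
$$
for which $\int Z^2d\nu\le e$.

Let $f_g(x)$ be $\langle g,u'(x)\rangle$ clipped to $[-1,1]$. Since $\|u'(x)\|^2\le1/\Lambda$, the difference $Pf_g-\langle g,Pu'\rangle$ is negligible in $L^2(\nu)$. With a fresh $g'\sim\nu$ and three independent coins, put
$$
X=2\,\mathsf{Coin}(f_g)-2\,\mathsf{Coin}(f_{g'})\,\mathsf{Coin}(f_{g'}) .
$$
Its mean given $g$ is $Pf_g-\frac12\mathbb E(Pf_{g'})^2$. Outside a negligible set of $g$, this differs negligibly from $\log Z(g)$, and $Z(g)\le e^2$. Lemma 2 with $b=4$ uses $O(\Lambda^2)$ coins for each of the $k$ samples. ∎

We treat both oracles as exact until Section A.8.

### A.4. Windows

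Let $\kappa=1/(16B^4\Lambda^3)$ and $t_0=0$. Given $t_w$, the *full segment* consists of the following steps, up to the first one at which their accumulated cost reaches $\kappa$ or the protocol ends. Its cost is at most $33B^2$.

Divide the full segment into *cells*. A cell ends when its own accumulated cost reaches $2^{-\Lambda}$ or the segment ends. There are at most $2^\Lambda$ cells.

A step is a *jump for $x$* if $|D_t(x)|>1/(2B\Lambda)$. Let $j(x)$ be the first cell that contains such a step, with $j(x)=\infty$ if there is none. Put $p_j=P\{x:j(x)\le j\}$. Consider the query
$$
u(x)=2\Lambda^2\big(\mathbf 1\{j(x)\in I\}\big)_I,
$$
where $I$ ranges over the dyadic subintervals of $\{1,\dots,2^\Lambda\}$. Its price is $O(\Lambda^5)$.

Sum the coordinates of $\mathsf{Gauss}(u)$ over the dyadic decomposition of $\{1,\dots,j\}$ and divide by $2\Lambda^2$. This gives $\tilde p_j=p_j+e_j$. The noise $(e_j)$ is independent of the segment, and each $e_j$ is centered Gaussian with variance at most $1/(4\Lambda^3)$. Hence, except with negligible probability,
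$$
\max_j|e_j|\le1/\Lambda .\tag{4}
$$

Define $t_{w+1}$ as the end of the first cell with $\tilde p_j\ge2/\Lambda$, or as the end of the full segment if there is no such cell. The steps in $(t_w,t_{w+1}]$ form *window $w+1$*. Windows after time $T$ are empty.

Extend $\mathbb P$ and $\mathbb Q$ by independent copies of the noise, one for each window. Given the noise, every $t_w$ is a stopping time, because $p_j$ depends only on the transcript through cell $j$. By optional stopping, the history $\varpi_w=(\pi_{t_w},t_1,\dots,t_w)$ satisfies
$$
\mathbb P(d\varpi_w)=\mathbb Q(d\varpi_w)\prod_im_{i,t_w}.\tag{5}
$$
Let $\mathbb Q_w$ be the law of the next window given $\varpi_w$ under $\mathbb Q$. The server samples it by generating a full segment, making one $\mathsf{Gauss}$ call, and retaining only the window.

Let $W$ be the least power of two that is at least $8(V/\kappa+\Lambda)$. Then $W=O(\Lambda^3(E+1))$, and $\log_2W+1\le\Lambda$ for large $C_0$.

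**Lemma 4.** *$\mathbb P(t_W<T)$ is negligible.*

*Proof.* Call a window *cut* if it ends before its full segment does. Condition on everything before the window. By (3) and Chebyshev's inequality, a fixed $x$ has a jump while the accumulated cost is below $\kappa$ with probability at most $B^2(2B\Lambda)^2\kappa=1/(4\Lambda)$.

Under (4), a cut requires such inputs $x$ to have $P$-mass at least $1/\Lambda$. By Markov's inequality, the conditional probability of a cut is at most $1/4$ plus a negligible term, and so at most $1/2$.

If $t_W<T$, then at most $V/\kappa\le W/4$ windows are uncut. This has probability at most $e^{-W/8}\le e^{-\Lambda}$. ∎

### A.5. The weighted state

For an interval $I$ of windows, let $\Delta_I(x)\in\mathbb R^n$ be the increment of $L_t(x)$ over $I$. After $w$ windows, the server holds:

- the history $\varpi_w$;
- a deterministic partition $\mathcal D$ of $\{1,\dots,w\}$ into at most $\Lambda$ dyadic intervals;
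- a vector $\theta_I\in\mathbb R^n$ for each $I\in\mathcal D$.

Write
$$
M=\mathbf 1+\sum_{I\in\mathcal D}\theta_I,\qquad m=m_{t_w}=\mathbf 1+\sum_{I\in\mathcal D}P\Delta_I .
$$
Let $\sigma=1/(8B\Lambda)$, and let $\varphi$ denote the centered Gaussian density with covariance $\sigma^2I$ in the appropriate dimension. We will show that the law of the state stays close to the signed measure
$$
\mathsf F_{\mathcal D}(d\varpi,d\theta)=\mathbb Q(d\varpi)\,\Big(\prod_{i=1}^nM_i\Big)\prod_{I\in\mathcal D}\varphi(\theta_I-P\Delta_I)\,d\theta_I .\tag{6}
$$
By (5), the $\varpi$-marginal of $\mathsf F_{\mathcal D}$ is exactly $\mathbb P$.

Call a state *good* if $\|M-m\|_\infty\le1/(2B)$. The measure (6) is $\mathbb P(d\varpi)$ times a product over users, whose $i$-th factor is a Gaussian law weighted by $M_i/m_i$. Under that Gaussian law,
$$
\Pr\big[|M_i-m_i|>1/(2B)\big]\le2e^{-8\Lambda},\qquad \mathbb E(M_i/m_i)^2\le2 .
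$$
By the Cauchy–Schwarz inequality, an event of Gaussian probability at most $2e^{-8\Lambda}$ has absolute weighted mass at most $2e^{-4\Lambda}$. In particular, each factor has total variation norm at most $1+4e^{-4\Lambda}$. This gives two facts.

**(F1)** The $\varpi$-marginal of $|\mathsf F_{\mathcal D}|$ is at most $2\mathbb P$.

**(F2)** Consider $n$ events, where the $i$-th concerns only $\varpi$ and the coordinates of user $i$, and has conditional Gaussian probability at most $2e^{-8\Lambda}$. Their union has negligible $|\mathsf F_{\mathcal D}|$-mass. In particular, so do the states that are not good.

The next routine creates the weight in (6).

**Lemma 5.** *Let $\sup_x\|u(x)\|=O(\Lambda)$. There is a routine $\mathsf{Bias}(M,u)$ of total price $O(\Lambda^5)$ that returns $Y\in[1/(4B),4B]^n$ with independent coordinates. If $\mu=M+Pu$ lies in $[1/(3B),3B]^n$, then:*

1. *the law of $Y$ is negligibly far, in total variation norm, from the signed density $\varphi(y-\mu)\prod_i(y_i/\mu_i)$;*
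2. *$\mathbb E[1/Y_i]-1/\mu_i$ is negligible for every $i$.*

*Proof.* Draw $\lceil32B^2\Lambda\rceil$ independent copies of $M+\sigma\,\mathsf{Gauss}(u/\sigma)$, each of price $O(\Lambda^4)$. Separately in each coordinate, scan the copies and accept a value $y$ with probability
$$
\frac{y}{4B}\,\mathbf 1\{1/(4B)\le y\le4B\}.
$$
Return the first accepted value, or $1$ if there is none.

A variable with law $\mathcal N(\mu_i,\sigma^2)$ leaves $[1/(4B),4B]$ with negligible probability, and that event contributes negligibly to its absolute mean. Each trial therefore succeeds with probability at least $1/(32B^2)$, so a coordinate fails with probability at most $e^{-\Lambda}$. An accepted value has density proportional to $y\,\varphi(y-\mu_i)$ on the interval, and the normalizing constant differs negligibly from $\mu_i$. Both claims follow. ∎

### A.6. Adding a window

In this step the server first projects $M$ onto $[1/(2B),2B]^n$. The projection changes nothing in a good state and makes the procedure well defined in every state.

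For a candidate window $\omega$, let $\Delta(x)$ be the increment of $L_t(x)$ over it, and put
$$
A(x)=\sum_i\frac{\Delta_i(x)}{M_i},\qquad Z(\omega)=\prod_i\frac{M_i+P\Delta_i}{M_i}.
$$
For a large constant $C_1$, define
$$
\bar\Delta(x)=\Delta(x)\,\mathbf 1\{\|\Delta(x)\|\le C_1\Lambda,\ |A(x)|\le C_1\Lambda\}.
$$

**Lemma 6.** *In a good state, $Z\,d\mathbb Q_w$ is a probability law, and the server can sample it with negligible error. Under this law, $\|P\Delta-P\bar\Delta\|$ is negligible except with negligible probability. In every state, the procedure has total price $O(\Lambda^{11})$ and uses $O(\Lambda^6)$ further coins.*

*Proof.* We verify the hypotheses of Lemma 2 with $\nu=\mathbb Q_w$. Let $\Delta_t$, $A_t$, and $Z_t$ denote the running values along the full segment.

*Step 1: moments.* In a good state,
$$
M_i+P\Delta_{i,t}=(M_i-m_i)+m_{i,t}\in[1/(2B),2B].\tag{7}
$$
Only one coordinate changes at each step. Thus $Z_t/Z_{t-1}$ lies in $(0,4B^2]$, has conditional mean $1$, and has conditional variance at most $4B^2v_t$. Over any stretch between stopping times whose cost is at most $v$, the ratio of final to initial $Z_t$ therefore has
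$$
\text{mean }1\quad\text{and}\quad\text{second moment at most }e^{4B^2v}.\tag{8}
$$
So $Z$ is a density whose second moment is bounded by a constant.

By (T2), for each $x$ and except with negligible probability,
$$
\max_t\|\Delta_t(x)\|\le C_1\Lambda,\qquad\max_t|A_t(x)|\le C_1\Lambda .\tag{9}
$$
We always have $\|\Delta(x)\|\le B\sqrt n$. Hence (T1) shows that $\|P\Delta-P\bar\Delta\|$ is negligible outside a negligible set of windows. By the Cauchy–Schwarz inequality, this set is also negligible under $Z\,d\mathbb Q_w$.

*Step 2: a constant envelope.* Let $d_t=D_t(x)/M_{i_t}$ be the increment of $A_t(x)$. Since $e^{\min\{y,1\}}\le1+y+y^2$ for all real $y$, the process
$$
\exp\Big(\sum_{t_w<s\le t}\big(\min\{\Lambda d_s,1\}-4B^2\Lambda^2v_s\big)\Big)
$$
is a supermartingale. We have $\Lambda d_s\le1$ at steps that are not jumps, and $4B^2\Lambda^2\kappa\le1$. The maximal inequality shows that, except with probability $e^{1-\Lambda}$,
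$$
A_t(x)\le1\ \text{ whenever the accumulated cost is below }\kappa\text{ and }x\text{ has had no jump}.\tag{10}
$$

Let $t'$ be the time at which the last cell of the window begins. The window did not end earlier, so under (4) the inputs that have jumped by time $t'$ have mass at most $3/\Lambda$. Apply (T1) to (9) and (10), using the bound $|A_t|\le2B^2n$ on the exceptional inputs. Except with negligible probability, we obtain
$$
\log Z_{t'}\le PA_{t'}\le2+3C_1 .
$$

It remains to control the last cell. In any cell, the steps before the final one have total cost below $2^{-\Lambda}$. By (8) and Kolmogorov's inequality, starting from any stopping time, $Z_t$ doubles during these steps with conditional probability at most $8B^22^{-\Lambda}$.

A single step multiplies $Z_t$ by at most $4B^2$. Growth by more than $16B^2$ during these steps therefore requires two successive doublings, which has probability at most $64B^44^{-\Lambda}$. A union bound over the at most $2^\Lambda$ cells is negligible. Allowing for the final step of the cell, we conclude that
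$$
Z\le64B^4e^{2+3C_1}
$$
except with negligible probability.

*Step 3: estimating $\log Z$.* Given $\omega$, draw $s$ uniformly from $[0,1]$, draw $Y\sim\mathsf{Bias}(M,s\bar\Delta)$, and set $\xi_i=1/Y_i$. Let $b=C_2\Lambda^2$ for a large constant $C_2$, and let $f(x)$ be $\langle\xi,\bar\Delta(x)\rangle$ clipped to $[-b/2,b/2]$. Output
$$
X=b\,\mathsf{Coin}(2f/b).
$$

Fix $\omega$ for which $\|P\Delta-P\bar\Delta\|$ is negligible. By (7), Lemma 5 applies for every $s$. It gives
$$
\big\|\mathbb E[\xi\mid s]-(1/M_i)_i\big\|=O(\|P\bar\Delta\|+1)=O(\Lambda).
$$
By the definition of $\bar\Delta$, it follows that $|\langle\mathbb E[\xi\mid s],\bar\Delta(x)\rangle|=O(\Lambda^2)$ for every $x$.

Given $s$, the coordinates of $\xi$ are independent and bounded. By Hoeffding's inequality, $\langle\xi,\bar\Delta(x)\rangle$ is within $O(\Lambda^{3/2})$ of its conditional mean except with negligible probability. Its magnitude never exceeds $4B^2n$. For large $C_2$, clipping therefore changes its mean negligibly. Up to negligible terms,
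$$
\mathbb E[X\mid\omega]=\int_0^1\sum_i\frac{P\bar\Delta_i}{M_i+sP\bar\Delta_i}\,ds=\sum_i\log\frac{M_i+P\bar\Delta_i}{M_i}=\log Z(\omega).
$$

Lemma 2 now applies. It uses $O(\Lambda)$ proposals and $O(\Lambda b^2)=O(\Lambda^5)$ draws per proposal. Each proposal and each draw has price $O(\Lambda^5)$. ∎

The **extension step** samples $\omega$ by Lemma 6 and appends it to the history. It then draws a fresh $Y\sim\mathsf{Bias}(M,\bar\Delta)$ and stores $z=Y-M$ as $\theta_{\{w+1\}}$. The new partition is $\mathcal D'=\mathcal D\cup\{\{w+1\}\}$.

In a good state, Lemmas 5 and 6 show that this step is negligibly far from the signed kernel
$$
Z(\omega)\,\mathbb Q_w(d\omega)\,\varphi(z-P\Delta)\prod_i\frac{M_i+z_i}{M_i+P\Delta_i}\,dz
=\mathbb Q_w(d\omega)\,\varphi(z-P\Delta)\prod_i\frac{M_i+z_i}{M_i}\,dz .
$$
Here we replaced $P\bar\Delta$ by $P\Delta$, which shifts the Gaussian means inside $\mathsf{Bias}$ negligibly.

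Multiplying this kernel by (6) cancels $\prod_iM_i$ and gives exactly $\mathsf F_{\mathcal D'}$. By (F2), the event that the old state is not good has negligible mass under both $|\mathsf F_{\mathcal D}|$ and $|\mathsf F_{\mathcal D'}|$. The extension step therefore maps $\mathsf F_{\mathcal D}$ to $\mathsf F_{\mathcal D'}$ with negligible error in total variation norm.

### A.7. Merging estimates

Suppose $\mathcal D$ contains the two halves $I',I''$ of a dyadic interval $I$. For a large constant $C_3$, let
$$
\bar\Delta_I(x)=\Delta_I(x)\,\mathbf 1\{\|\Delta_I(x)\|\le C_3\Lambda\sqrt{|I|}\}.
$$
The **merge step** draws $\theta'\sim\mathcal N(P\bar\Delta_I,2\sigma^2I_n)$ with one $\mathsf{Gauss}$ call of price $O(\Lambda^4|I|)$. It replaces $\theta_{I'}$ and $\theta_{I''}$ by
$$
\theta_I=\tfrac12(\theta_{I'}+\theta_{I''}+\theta').
$$

First suppose that $\Delta_I$ is used in place of $\bar\Delta_I$. Under the Gaussian factors in (6), the vectors $\theta_{I'}+\theta_{I''}$ and $\theta'$ are i.i.d. given $\varpi$. Hence $\theta_I\sim\mathcal N(P\Delta_I,\sigma^2I_n)$.

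The discarded vector $e=\frac12(\theta_{I'}+\theta_{I''}-\theta')$ has independent centered coordinates and is independent of everything retained. Since $M^{\rm old}=M^{\rm new}+e$,
$$
\mathbb E_e\prod_iM_i^{\rm old}=\prod_iM_i^{\rm new}.
$$
So the unclipped merge maps (6) exactly to the corresponding measure for the new partition.

We now bound the effect of clipping. By (3), the vectors
$$
\big(L_{i,t}(x)/m_{i,t}\big)_i\quad\text{and}\quad\big(1/m_{i,t}\big)_i
$$
are martingales under $\mathbb P$. Their increments have norm $O(|D_t(x)|+|PD_t|)=O(1)$ and conditional second moments $O(v_t)$. The windows in $I$ have total cost $O(|I|)$. By (T2), applied conditionally on the window noise, both vectors move by $O(\Lambda\sqrt{|I|})$ over $I$, except with negligible probability.

Each $L_{i,t}(x)$ is the ratio of the corresponding two coordinates, and this ratio is Lipschitz on their range. For large $C_3$, the probability $\mathbb P(\bar\Delta_I(x)\ne\Delta_I(x))$ is therefore negligible, uniformly in $x$. Consequently, $\mathbb E_{\mathbb P}\|P\Delta_I-P\bar\Delta_I\|/\sigma$ is negligible. By (F1), the clipped merge differs negligibly from the exact one.

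### A.8. Total error, number of users, and the converse

The simulator starts from the empty state, whose law is $\mathsf F_\emptyset$. It performs $W$ extension steps and carries out all possible merges after each one. The partition never has more than $\log_2W+1\le\Lambda$ intervals. Finally, it outputs $\pi_{t_W}$.

There are fewer than $2W$ steps. Each is a Markov kernel, so it does not increase the total variation norm of a signed measure, and the errors of Sections A.6 and A.7 add. The history marginal of (6) is $\mathbb P$. By Lemma 4, the output is thus negligibly far from a complete transcript drawn from $\mathbb P$.

The extension steps have total price $O(\Lambda^{11}W)$. The merges have total price $O(\Lambda^4\sum_I|I|)=O(\Lambda^5W)$. These bounds hold on every run. Replacing all oracle calls by the implementations of Lemma 3 adds negligible error and uses
$$
O\big(\Lambda^{15}W/\epsilon^2\big)=O\big(\Lambda^{18}(E+1)/\epsilon^2\big)
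$$
users. Each sends a single $(\epsilon,0)$-LDP bit, and the procedure uses no other access to $P$. Choosing $C_0$ large and adding the error of Lemma 1 proves (2).

For the converse, let $n=\lfloor E\rfloor$ users hold signs and each apply randomized response with parameter $1$. The total cost is at most $n/4$. Let $P_\pm$ have means $\pm10/\sqrt n$. By Hoeffding's inequality, the sign of the sum of the messages identifies the distribution with probability at least $0.99$. The outputs of a simulation with error $1/10$ under $P_+$ and $P_-$ are therefore at total variation distance at least $3/4$.

By [2], the transcripts of a sequential $(\epsilon,0)$-LDP protocol with $N$ users have Kullback–Leibler divergence at most
$$
4N(e^\epsilon-1)^2\,\mathrm{TV}(P_+,P_-)^2=O(N\epsilon^2/n).
$$
Pinsker's inequality gives $N=\Omega(E/\epsilon^2)$. ∎
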